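# Tight Limits on Acquisition Functions for Finite-Inventory Pricing with Bernoulli Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm that has $T$ periods to sell $C$ units can avoid dynamic programming by scoring each price and posting the best one. The *BO-Fin-Heuristic* of Anand, Agrawal and Bodas scores a price by the revenue predicted if that price were kept until the end of the season. Its authors leave its regret open.

We determine the worst case of this method for Bernoulli demand, where at most one unit sells per period. When the demand curve is known, the worst-case fraction of the optimal revenue that it earns is an explicit constant $\rho_C$. Here $\rho_1=\sqrt2-1$, $\rho_C<9/16$ for every $C$, and $\rho_C\to1/2$. The constant is tight even for decreasing demand in the squared exponential RKHS. It remains tight when the curve is learned, with fixed kernel hyperparameters and an exploration weight set from a confidence bound, so the regret can be linear. We then consider every acquisition function that scores a price using only that price, its known demand and the current state. The best worst-case ratio in this class is $1-\Theta(C^{-1/2})$.

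## 1. Introduction

Dynamic pricing with finite inventory is the problem of selling a fixed stock before a deadline. Each sale uses a unit that might have fetched more later, so the right price depends on the stock and the time that remain [2].

Anand, Agrawal and Bodas [1] give two Gaussian process (GP) methods for the case where demand is learned over repeated seasons. One solves a dynamic program before each season. The other, *BO-Fin-Heuristic*, maximizes an acquisition function in each period, as in Bayesian optimization (BO). It is much faster and earns the most in several of their experiments. They propose two directions for it: bounding its regret, and designing acquisition functions that use the structure of the decision process.

In this work, we show how far both directions can go. All results concern Bernoulli demand, the model of [12] and of the first finite-inventory experiment in [1]. Our contributions are as follows.

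- For known demand, we find the exact worst-case ratio $\rho_C$ of the heuristic to the optimal policy, for every $C$. The guarantee needs no concavity or monotonicity. (Theorem 1)
- For known regular demand, we find the exact ratio for every pair $(C,T)$. (Theorem 2)
- With fixed hyperparameters and a suitable exploration weight, the learning algorithm earns a $\rho_C$ fraction of the optimum up to $O(\sqrt N\log^2N)$ over $N$ seasons. No larger fraction can be guaranteed. (Theorem 3)
- We give an acquisition function with ratio at least $\max\{1-1/e,\ 1-1/\sqrt{2\pi C}\}$ for known demand. (Theorem 4)
- We prove that every pointwise acquisition function loses $\Omega(\sqrt C)$ per season against the optimal policy, on some known step demand with prices in $[1/2,1]$. (Theorem 5)

Section 2 covers earlier work and background. Section 3 treats the heuristic, and Section 4 treats general acquisition functions. Proofs are in the appendices.

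## 2. Related Work and Preliminaries

### 2.1 Related Work

With known demand, the heuristic of [1] re-solves the deterministic single-price problem of Gallego and van Ryzin [2] in every period. Maglaras and Meissner [3], Jasin [4], and Wang and Wang [5] study such re-solving in large markets with concave revenue. Under smoothness and nondegeneracy conditions, its loss is bounded [5]. Chen and Farias [6] prove a constant-factor guarantee for a variant in a model with random market size.

Ekbatani [7] studies the rule that sells with probability equal to stock divided by remaining time, for bounded, exponential and Pareto valuations. His one-unit Pareto formulas give a ratio that tends to $1/2$ as the tail index tends to one. Theorem 2 shows that no regular demand is worse, and Theorem 1 shows that irregular demand can be. Kong and Murthy [8] compute asymptotic ratios for the analogous acceptance rule in prophet inequalities. To our knowledge, the exact worst-case ratio of the pricing rule was not known.

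The closest tight results concern policies that do not adapt. Dütting, Fischer and Klimm [9] show that the best single price has worst-case ratio $1/(2-C/T)$. Our hard instance for Theorem 1 starts from their two-point example. The factor $\mathbb E\min\{C,\mathrm{Bin}(T,C/T)\}/C$ is known for a single price under regular demand [9, 10]. Ma, Simchi-Levi and Zhao [11] obtain it for arbitrary demand by solving a linear program over all prices. The factor in Theorem 4 is therefore not new. What is new is that a pointwise score attains it, and that no such score improves its order even against the optimal policy.

### 2.2 Preliminaries on Gaussian Processes

Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of the kernel $\exp(-(p-p')^2/2l^2)$ on a price interval, for any fixed $l>0$. It contains every polynomial multiple of $e^{-p^2/2l^2}$ [13].

Consider GP regression with this kernel, zero prior mean and noise variance one. Let $\gamma_m$ be the largest value of $\frac12\log\det(I+\mathbf K)$ over kernel matrices $\mathbf K$ of $m$ prices. We use two known facts.

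**(G1)** Suppose $\|h\|_{\mathcal H}\le B$, and Bernoulli$(h(p))$ outcomes are observed at up to $m$ adaptively chosen prices. With probability at least $1-\delta$, the posterior mean and standard deviation satisfy
$$|\mu(p)-h(p)|\le\big(B+\sqrt{\gamma_m+\log(1/\delta)}\big)\,\sigma(p)$$
at all prices and times [14, Theorem 3.11].

**(G2)** Along any sequence of at most $m$ prices, the posterior variances at each price, given the earlier ones, sum to at most $3\gamma_m$. Also, $\gamma_m=O(\log^2m)$ [15].

## 3. The Worst Case of BO-Fin-Heuristic

### 3.1 Problem Formulation

A season has $T$ periods and starts with $C$ units. We take $1\le C<T$, since otherwise inventory never binds. Prices lie in a compact set $\mathcal P\subset(0,\infty)$ with largest element $p_h$, such as an interval or a grid. Price $p$ sells one unit with probability $h(p)$. We assume that $h\not\equiv0$ and that $h$ is upper semicontinuous, so that maxima exist.

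In state $(s,k)$ there are $s$ units and $k$ periods left, counting the current period. For a function $L$ on states, write $\Delta L(s,k)=L(s,k)-L(s-1,k)$. The optimal value satisfies
$$V^*(s,k)=V^*(s,k-1)+\max_{p}h(p)\big(p-\Delta V^*(s,k-1)\big),$$
with $V^*(0,\cdot)=V^*(\cdot,0)=0$. We abbreviate $V^*=V^*(C,T)$.

Let
$$g(y)=\max_p\,p\min\{y,h(p)\},\qquad 0\le y\le1 .$$
This function is continuous and nondecreasing, and $g(y)/y$ is nonincreasing. Let $\bar g$ be its concave envelope. A period with sale probability $y$ earns at most $g(y)$, and expected sales are at most $C$. Jensen's inequality gives the usual fluid bound [2],
$$V^*\le F:=T\,\bar g(C/T).$$

In period $t$ of season $n$, with $k=T-t+1$, *BO-Fin-Heuristic* maximizes
$$\alpha_t^n(p)=p\min\{s,k\mu_n(p)\}+\kappa e^{-\lambda t}\sigma_n(p).\tag{1}$$
Here $\mu_n,\sigma_n$ come from the GP fitted to the earlier seasons. When $h$ is known, (1) becomes
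$$R_{s,k}(p)=p\min\{s,kh(p)\}.\tag{2}$$
Let $W$ be the expected revenue in one season of a policy that always maximizes (2).

### 3.2 The Exact Ratio

Define
$$f_C(v)=\frac1{2C}\sum_{i=1}^C\frac{C!}{(C-i)!}\Big(\frac vC\Big)^i,
\qquad
\rho_C=\min_{0\le a\le1}\frac{\frac C{C+1}+af_C(a)}{1+a}.\tag{3}$$
The number $2Cf_C(1)$ is Ramanujan's function $Q(C)$ [16].

**Theorem 1 (Exact ratio).** *Fix $C\ge1$, and suppose demand is Bernoulli and known.*

*(a) For every $T>C$, $\mathcal P$, $h$ and tie-breaking rule, $W\ge\rho_CF\ge\rho_CV^*$.*

*(b) For every $\varepsilon>0$ there are a horizon $T$, a price interval and a strictly decreasing $h\in\mathcal H$ such that $W\le(\rho_C+\varepsilon)V^*$ under every tie-breaking rule.*

*(c) We have $\rho_1=\sqrt2-1$, $\ 3/7\le\rho_C<9/16$ for $C\ge2$, and $\rho_C\to1/2$ as $C\to\infty$.*

The proof is in Appendix A.2. The sequence is not monotone: its first terms are about $0.414$, $0.489$, $0.516$ and $0.528$.

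**Remark 1.1 (The hard instance).** Take $C=1$, and let the price that sells with probability $y$ be about $\max\{1/y,aT\}$. The heuristic sells with probability $1/k$ when $k$ periods remain. Its sale date is then uniform, and it earns about $T(1+a^2)/2$. A better policy posts a very high price until the last period and then clears the unit at $aT$. This earns about $T(1+a)$. The ratio is smallest at $a=\sqrt2-1$. The horizon, price range and RKHS norm in (b) depend on $C$ and $\varepsilon$.

### 3.3 Regular Demand

Call $h$ *regular* if it is continuous and strictly decreasing on an interval, and $y\mapsto yh^{-1}(y)$ is concave. Let $S_k$ be the number of elements at most $k$ in a uniformly random $C$-subset of $\{1,\dots,T\}$.

**Theorem 2 (Regular demand).** *For known Bernoulli demand and all $1\le C<T$,*
$$\inf_{h\ \mathrm{regular}}\frac W{V^*}
=\inf_{0<q\le1}\frac{\sum_{k=1}^T\mathbb E\min\{S_k/k,\,q\}}{\mathbb E\min\{C,\mathrm{Bin}(T,q)\}}.\tag{4}$$
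*This value is at least $1-f_C(1)\ge\max\{1/2,\ 1-\sqrt{\pi/(8C)}\}$. For $C=1$ it equals $(T+1)/(2T)$.*

The proof is in Appendix A.3. A single fixed price guarantees $1-1/e$ under regular demand [9]. Re-solving therefore worsens the guarantee for one unit and a long season.

### 3.4 Regret Analysis

As in [1], $\mathrm{Regret}(N)$ is $NV^*$ minus the expected revenue over $N$ seasons.

**Assumption 1.** The price set is an interval and $\|h\|_{\mathcal H}\le B$. The GP is the one in Section 2.2, with its hyperparameters held fixed.

Put $\beta_N=B+\sqrt{\gamma_{NT}+\log N}$.

**Theorem 3 (Regret of BO-Fin-Heuristic).** *Under Bernoulli demand and Assumption 1, run (1) with any fixed $\lambda\ge0$ and with $\kappa=e^{\lambda T}Tp_h\beta_N$. Then*
$$\mathrm{Regret}(N)\le(1-\rho_C)NV^*+O(\sqrt N\log^2N),$$
*where the implied constant depends on $C,T,B,\lambda,l$ and $\mathcal P$. For every $C$ and $\varepsilon>0$, some instance satisfying Assumption 1 has*
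$$\liminf_{N\to\infty}\frac{\mathrm{Regret}(N)}{NV^*}\ge1-\rho_C-\varepsilon .$$

The proof is in Appendix A.4. At every inventory level, the algorithm can thus lose more than $7/16$ of the optimal revenue in the long run.

## 4. General Acquisition Functions

A *pointwise acquisition rule* has a score $\alpha_{s,k}(p,y)$ for each state. The scores are arbitrary and may depend on $C$, $T$ and $\mathcal P$. The rule posts a maximizer of $\alpha_{s,k}(p,h(p))$, with ties broken by a fixed ordering of prices. We assume this choice exists. Rule (2) is one example.

### 4.1 A Harmonic Acquisition Function

Let $\theta_{s,k}=\Pr(\mathrm{Bin}(k-1,C/T)\ge s)$ and
$$H_{s,k}(p,y)=\frac{p\,y}{(1-\theta_{s,k})\,C/T+\theta_{s,k}\,y}.\tag{5}$$
Each period requires one binomial tail probability and one pass over the prices.

**Theorem 4 (Harmonic rule).** *For known Bernoulli demand and all $1\le C<T$, $\mathcal P$ and $h$, the rule with scores (5) earns at least*
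$$\frac{\mathbb E\min\{C,\mathrm{Bin}(T,C/T)\}}{C}\,F\ \ge\ \max\Big\{1-\frac1e,\ 1-\frac1{\sqrt{2\pi C}}\Big\}V^* .$$

**Remark 4.1.** Under Assumption 1, one may replace $h$ by $\mu_n+\beta_N\sigma_n$, clipped to $[0,1]$. The guarantee then holds over $N$ seasons up to an additive $O(\sqrt N\log^2N)$.

Both statements are proved in Appendix B.1.

### 4.2 A Lower Bound for Every Pointwise Rule

**Theorem 5 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $C\ge1$, $T=2C$ and $\mathcal P=[1/2,1]$. For every pointwise acquisition rule, there is a known nonincreasing step function $h$ on which, under Bernoulli demand, the rule earns at most*
$$V^*-c\sqrt C\ \le\ (1-c/\sqrt C)\,V^* .$$

The proof is in Appendix B.2. Together with Theorem 4, it shows that the best worst-case ratio of a pointwise rule is $1-\Theta(C^{-1/2})$.

**Remark 5.1.** The benchmark is the optimal policy, so the loss is not the familiar gap between $V^*$ and $F$. It arises because the correct ranking of two prices depends on demand at other prices. A rule could try to infer that demand from the stock level. Our three demand curves are so close that the stock level cannot separate them during a constant fraction of the season.

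**Remark 5.2.** The curves depend on $C$, and we make no such claim for a fixed RKHS ball. The proof also applies when $\mathcal P$ is the finite grid of step endpoints, on which every demand function is the restriction of a member of $\mathcal H$.

## 5. Conclusion and Future Work

Under Bernoulli demand, the worst-case loss of *BO-Fin-Heuristic* comes from its score and survives perfect learning. A different score raises the large-inventory ratio from $1/2$ to $1-O(C^{-1/2})$, and no pointwise score improves that order.

Three questions remain open. Our guarantees do not cover several sales per period, as in the Poisson experiment of [1]. We have not optimized the constant in Theorem 5. Finally, pointwise rules may lose less on a fixed smoothness class.

## Appendix A. BO-Fin-Heuristic

### A.1 Notations

Write $\omega=C/T$, $\rho=\rho_C$ and $P(y)=g(y)/y$. For a function $L$ on states with $L(0,\cdot)=L(\cdot,0)=0$, put
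$$D^L_{s,k}(p)=h(p)\big(p-\Delta L(s,k-1)\big)-\big(L(s,k)-L(s,k-1)\big).$$
The standard telescoping of Bellman residuals gives, for any policy,
$$\mathbb E[\text{season revenue}]=L(C,T)+\mathbb E\sum_tD^L_{s_t,k_t}(p_t).\tag{6}$$
The sum runs over periods with positive stock.

Draw $T$ independent uniform points in $[0,1]$. Let $\xi_1<\dots<\xi_C$ be the first $C$ draws in sorted order, and let $K_1<\dots<K_C$ be their ranks among all $T$ points. Then $\mathcal K=\{K_1,\dots,K_C\}$ is a uniform $C$-subset of $\{1,\dots,T\}$, and we take $S_k=|\mathcal K\cap\{1,\dots,k\}|$. Since $\Pr(k\in\mathcal K\mid S_k)=S_k/k$,
$$U:=\sum_{k=1}^T\mathbb E\,g(S_k/k)=\sum_{j=1}^C\mathbb E\,P(j/K_j).\tag{7}$$
This identity holds for any function $g$ with $g(0)=0$.

Let $J$ be uniform on $\{1,\dots,T\}$ and $I$ uniform on $\{1,\dots,C\}$, both independent of the points. Set
$$X=\frac{S_J}{\omega J},\qquad Z=\frac{C\xi_I}{I}.$$
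Then $\mathbb EX=1$ and $\mathbb EZ=C/(C+1)$. Also,
$$\Pr(X=0)=\frac{\mathbb EK_1-1}{T}=\frac{T-C}{T(C+1)}\le\frac1{C+1}.$$
For $u,v\in(0,1]$, define
$$\phi(v)=\mathbb E(X-1/v)^+,\qquad \chi(u)=\mathbb E\big[(1-X/u)^+\mathbf 1_{X>0}\big].$$
Finally, let $d=\frac52(2\rho-1)^+$.

### A.2 Proof of Theorem 1

The proof uses Lemmas 1–4, which follow it.

**Part (a).** Let $G(x)=g(\omega x)$ and $\bar G(x)=\bar g(\omega x)$. Lemma 1 gives $W\ge U=T\,\mathbb EG(X)$. It therefore suffices to show that $\mathbb EG(X)\ge\rho\,\bar G(1)$.

Since $G$ is nondecreasing and $G(x)/x$ is nonincreasing,
$$G(x)\ge G(x')\min\{x/x',1\}\qquad(x'>0).\tag{8}$$
With $x'=1$, Lemmas 4 and 3 give
$$\mathbb EG(X)\ge G(1)\,\mathbb E\min\{X,1\},\qquad
\mathbb E\min\{X,1\}=1-\phi(1)\ge1-f_C(1)\ge\rho.\tag{9}$$
This settles the case $\bar G(1)=G(1)$.

Otherwise, $\bar G(1)$ lies on a chord of $G$ with endpoints $u<1<1/v\le1/\omega$. We have $u>0$, because a chord from the origin has height at most $G(1)$ at $1$. Rescale prices so that $G(1/v)=1/v$, and put $\tau=G(u)\le1/\omega$. Then
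$$\bar G(1)=\ell_1\tau+\ell_2,\qquad \ell_1=\frac{1-v}{1-uv},\quad \ell_2=\frac{1-u}{1-uv}.$$

By (8), $G(X)$ is at least $\tau\min\{X/u,1\}$ and at least $\min\{X,1/v\}$. It is therefore also at least
$$\max\{\tau\mathbf 1_{X>0},X\}-\tau(1-X/u)^+\mathbf 1_{X>0}-(X-1/v)^+ .$$
Take expectations of these three bounds. In the third, use Lemma 4(iii) and $\omega\le v$. This gives
$$\begin{aligned}
\mathbb EG(X)&\ge\tau\big(\Pr(X>0)-\chi(u)\big),\\
\mathbb EG(X)&\ge1-\phi(v),\\
\mathbb EG(X)&\ge\rho(1+\tau)-vd-\tau\chi(u)-\phi(v).
\end{aligned}$$
Average them with weights $u\ell_1$, $v\ell_2$ and $(1-u)\ell_1=(1-v)\ell_2$, which sum to one:
$$\mathbb EG(X)\ge\ell_1\tau\Big[u\Pr(X>0)+(1-u)\rho-\chi(u)\Big]
+\ell_2\Big[\rho+v\Big(1-\rho-(1-v)d-\frac{\phi(v)}v\Big)\Big].$$

We show that both brackets are at least $\rho$. For the first, Lemma 4(ii) gives $\chi(u)\le u\chi(1)$. Moreover, $\Pr(X>0)-\chi(1)=\mathbb E\min\{X,1\}\ge\rho$ by (9).

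For the second, Lemma 4(i) gives $\phi(v)\le f_C(v)$. The polynomial $(1-v)d+f_C(v)/v$ is convex on $[0,1]$. Its endpoint values are $d+1/(2C)$ and $f_C(1)$, and both are at most $1-\rho$ by Lemma 3.

Hence $\mathbb EG(X)\ge\rho(\ell_1\tau+\ell_2)=\rho\,\bar G(1)$.

**Part (b).** Let $a$ attain the minimum in (3). Take $T>C$, $b=aT/C$ and $0<\delta<1/T$. Let $h_0$ be the inverse of
$$P_\delta(y)=\max\{y^{\delta-1},\,by^{-\delta}\},\qquad\delta\le y\le1 .$$
The function $P_\delta$ is strictly decreasing, and $yP_\delta(y)$ is strictly increasing. So for $1\le s\le k$, the unique maximizer of (2) sells with probability $s/k$. The values of $k$ at which sales occur then form a uniform $C$-subset, and
$$W=\sum_j\mathbb EP_\delta(j/K_j).$$

Another policy posts the highest price for $T-C$ periods and the lowest price afterwards. It shows that
$$V^*\ge(1-\delta)^T\big((T-C)\delta^\delta+bC\big).$$
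Consequently,
$$\limsup_{\delta\to0}\frac W{V^*}\le\frac{\sum_j\mathbb E\max\{K_j/j,\,b\}}{T-C+bC}.$$
As $T\to\infty$, we have $K_j/T\to\xi_j$. The right side thus tends to $\mathbb E\max\{Z,a\}/(1+a)$, which equals $\rho$ by Lemma 2. Fix $T$ and $\delta$ so that $W/V^*\le\rho+\varepsilon/2$.

It remains to move the example into $\mathcal H$. For continuous $h$, the value under the most favorable tie-breaking satisfies
$$\overline W_h(s,k)=\max_{p\in\arg\max R_{s,k}}\Big\{h(p)\big(p+\overline W_h(s-1,k-1)\big)+(1-h(p))\overline W_h(s,k-1)\Big\}.\tag{10}$$
Suppose $h_m\to h_0$ uniformly. Limit points of maximizers of (2) for $h_m$ are maximizers for $h_0$. Induction on $k$ therefore gives $\limsup_m\overline W_{h_m}\le\overline W_{h_0}$. The optimal values also converge.

Now $h_0$ is a uniform limit of $C^1$ functions with negative derivative and values in $(0,1)$. By the Weierstrass theorem, each such function is a $C^1$ limit of polynomial multiples of $e^{-p^2/2l^2}$. We may thus take $h_m\in\mathcal H$ strictly decreasing with values in $(0,1)$. Any large $m$ proves (b).

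**Part (c).** For $C=1$, the minimum of $(1+a^2)/(2+2a)$ is $\sqrt2-1$.

By Lemma 2, the numerator in (3) equals $\mathbb E\max\{Z,a\}\ge\max\{C/(C+1),a\}$. Hence $\rho_C\ge C/(2C+1)$, which is at least $3/7$ for $C\ge3$. For $C=2$, the numerator is at least $\frac23+\frac{a^2}4\ge\frac37(1+a)$.

Taking $a=1$ gives $\rho_C\le(1+f_C(1))/2$. Lemma 3 now yields both the limit $1/2$ and the bound $9/16$. ∎

**Lemma 1.** *Let $\eta_{s,k}(p)=\max_{p'}R_{s,k}(p')-R_{s,k}(p)$. Every policy earns at least $U-\mathbb E\sum_t\eta_{s_t,k_t}(p_t)$ in a season.*

*Proof.* For $s\le k$, define $U(s,k)$ by (7) with $(s,k)$ in place of $(C,T)$. For $s>k$, put $U(s,k)=U(k,k)=kg(1)$.

The first sum in (7) shows that $U$ is nondecreasing in $s$. It is also nondecreasing in $k$. To see this for $s<k$, take a uniform $s$-subset of $\{1,\dots,k\}$. If it contains $k$, replace $k$ by a uniformly chosen unused element. The result is a uniform $s$-subset of $\{1,\dots,k-1\}$, and no order statistic has increased. Since $P$ is nonincreasing, the second sum in (7) gives $U(s,k)\ge U(s,k-1)$. For $s\ge k$ this is immediate.

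Let $x=\min\{s/k,1\}$ and $\Delta=\Delta U(s,k-1)$. Conditioning on whether $k$ is in the subset gives
$$U(s,k)-U(s,k-1)=g(x)-x\Delta .$$
This also holds for $s\ge k$, where $\Delta=0$. The two monotonicity properties imply $0\le\Delta\le P(x)$.

Fix $p$ and write $\eta=\eta_{s,k}(p)$. If $h(p)\le x$, then $ph(p)=g(x)-\eta/k$, so
$$h(p)(p-\Delta)\ge g(x)-x\Delta-\eta .$$
If $h(p)>x$, then $p=P(x)-\eta/s$, so
$$h(p)(p-\Delta)\ge x(P(x)-\Delta)-\eta .$$
In both cases $D^U_{s,k}(p)\ge-\eta$. Apply (6). ∎

**Lemma 2.** *For $0<v\le1$, $\ \mathbb E(1-Z/v)^+=f_C(v)$. Hence $\mathbb E\max\{Z,a\}=\frac C{C+1}+af_C(a)$ for $0\le a\le1$. Moreover, $\mathbb E\max\{AZ,A'\}\ge\rho(A+A')$ for all $A,A'\ge0$.*

*Proof.* Put $r=C/v\ge C$. Insert the beta density of $\xi_j$ and expand by the binomial theorem:
$$\begin{aligned}
C\,\mathbb E(1-Z/v)^+&=\sum_{j=1}^C\binom Cj r^{-j}\int_0^j(j-y)\,y^{j-1}(1-y/r)^{C-j}\,dy\\
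&=\sum_{i=1}^C\binom Ci\frac{r^{-i}}{i(i+1)}\sum_{j=1}^i(-1)^{i-j}\binom ij j^{i+1}.
\end{aligned}$$
The inner sum counts surjections from $i+1$ points onto $i$ points, so it equals $i!\binom{i+1}2$. This proves the first two claims.

Let $M(a)=\mathbb E\max\{Z,a\}$. By (3), $M(a)\ge\rho(1+a)$ on $[0,1]$. The numbers $a_i=C!/((C-i)!\,C^i)$, with $a_{C+1}=0$, satisfy $ia_i=C(a_i-a_{i+1})$. Summing gives $f_C'(1)=1/2$.

The left derivative of $M$ at $1$ is therefore $f_C(1)+\frac12\ge M(1)/2\ge\rho$. Convexity extends $M(a)\ge\rho(1+a)$ to $a>1$. Homogeneity gives the last claim. ∎

**Lemma 3.** *For every $C$:*

1. *$f_C(1)\le\min\{1/2,\sqrt{\pi/(8C)}\}$ and $\rho<9/16$.*
2. *Both $f_C(1)$ and $d+1/(2C)$ are at most $1-\rho$.*
3. *If $\rho>1/2$, then $\rho\le\frac57\cdot\frac C{C+1}$.*

*Proof.* Ramanujan's estimate, proved in [17], states that $\frac{C!\,e^C}{2C^C}-Q(C)$ lies between $1/3$ and $1/2$. With Stirling's bound,
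$$Q(C)\le\sqrt{\pi C/2}\;e^{1/(12C)}-\tfrac13<\sqrt{\pi C/2}.$$
Thus $f_C(1)\le\sqrt{\pi/(8C)}$. The remaining claims follow from three cases.

*Case $C\le2$.* We have $f_1(1)=1/2$, $f_2(1)=3/8$ and $\rho_1=\sqrt2-1$. Taking $a=2/3$ gives $\rho_2\le22/45$. So $\rho<1/2$ and $d=0$.

*Case $C=3$.* We have $f_3(1)=17/54$. Taking $a=1$ gives $\rho\le115/216<15/28$. Hence $d+1/6\le71/216<1-\rho$.

*Case $C\ge4$.* Taking $a=1$ and maximizing a quadratic in $C^{-1/2}$ gives
$$2\rho-1\le\sqrt{\frac\pi{8C}}-\frac4{5C}\le\frac{5\pi}{128}<\frac18 .$$
So $\rho<9/16<4/7$. Also $d+1/(2C)\le7/16$ and $f_C(1)\le\sqrt{\pi/32}<7/16$. ∎

**Lemma 4.** *For $u,v\in(0,1]$ and $0\le\tau\le1/\omega$:*

*(i) $\phi(v)\le f_C(v)$.*

*(ii) $\chi(u)\le u\chi(1)$.*

*(iii) $\mathbb E\max\{\tau\mathbf 1_{X>0},X\}\ge\rho(1+\tau)-\omega d$.*

*Proof.* (i) Let $Y_z=|\{j:\xi_j\le z\}|$, a $\mathrm{Bin}(C,z)$ variable. By [18, Theorem 4], a continuous convex function of a sample sum has no larger mean under sampling without replacement than with replacement. We may therefore replace $S_k$ by $Y_{k/T}$ in an upper bound.

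For $z\le z'$ we have $\mathbb E[Y_z/z\mid Y_{z'}]=Y_{z'}/z'$. Apply Jensen's inequality with $z'=k/T$ and $z\in((k-1)/T,k/T]$. This gives
$$\phi(v)\le\int_0^1\mathbb E\Big(\frac{Y_z}{Cz}-\frac1v\Big)^+dz=\mathbb E(1-Z/v)^+ .$$
The equality holds because $\xi_j$ has density $(j/z)\Pr(Y_z=j)$. Now use Lemma 2.

(ii) Fix $k$, and let $m=\omega k$ and $\pi_j=\Pr(S_k=j)$. The hypergeometric probabilities $\pi_j$ are nondecreasing for $j\le(k+1)(C+1)/(T+2)$, and this bound is at least $m$.

Consider the continuous function
$$\Psi(z)=z^{-2}\sum_{1\le j\le z}\pi_j(z-j),\qquad 0<z\le m .$$
At a noninteger $z$, Chebyshev's sum inequality gives
$$z^3\Psi'(z)=\sum_{1\le j\le z}\pi_j(2j-z)\ge(\lfloor z\rfloor+1-z)\sum_{1\le j\le z}\pi_j\ge0 .$$
Conditional on $J=k$, the expectation defining $\chi(u)$ is $um\Psi(um)\le u\cdot m\Psi(m)$. Average over $k$.

(iii) Apply (7) to the function $y\mapsto\max\{\tau\mathbf 1_{y>0},y/\omega\}$. The left side of (iii) becomes $\mathbb E\max\{\tau\omega K_I/I,\,1\}$.

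We have $\mathbb E[K_j\mid\xi_1,\dots,\xi_C]=j+(T-C)\xi_j$. By Jensen's inequality and Lemma 2, the left side is at least
$$\tau\omega+\mathbb E\max\{\tau(1-\omega)Z,\ 1-\tau\omega\}\ \ge\ \rho(1+\tau)-(2\rho-1)\omega\tau .$$
This proves (iii) if $\rho\le1/2$ or $\tau\le5/2$. Otherwise, Lemma 3 shows that the left side is at least
$$\tau\Pr(X>0)\ge\tfrac57(1+\tau)\tfrac C{C+1}\ge\rho(1+\tau).\qquad∎$$

### A.3 Proof of Theorem 2

Let $h$ be regular, and extend $yh^{-1}(y)$ linearly to the origin. The extension is concave because $h^{-1}$ decreases. The function $g$ is its running maximum, so $g$ is concave too. Hence
$$g(y)=\int\min\{y,q\}\,\nu(dq)$$
for a finite positive measure $\nu$ on $(0,1]$. By Lemma 1, $W$ is at least the $\nu$-integral of the numerator in (4).

Consider any policy, with sale probabilities $y_t$ that are zero after stock-out. Generate a sale when an independent uniform variable $\zeta_t$ is at most $y_t$. The number of periods with $\zeta_t\le\min\{y_t,q\}$ is at most $C$. It is also at most $|\{t:\zeta_t\le q\}|$. Thus
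$$\mathbb E\sum_t\min\{y_t,q\}\le\mathbb E\min\{C,\mathrm{Bin}(T,q)\}.$$
Integrating shows that $V^*$ is at most the $\nu$-integral of the denominator in (4). This proves "$\ge$".

For the reverse inequality, fix $q$. Let the revenue at sale probability $y$ be $\min\{y,q\}+\delta\sqrt y$, for $\frac12\min\{q,1/T\}\le y\le1$. This defines a regular demand with strictly increasing revenue in $y$. The heuristic sells with probability $s/k$, so $W$ tends to the numerator as $\delta\to0$. The fixed price with sale probability $q$ earns at least the denominator. This proves (4).

Since $g=\bar g$, (9) gives $W/V^*\ge\mathbb E\min\{X,1\}\ge1-f_C(1)$. Lemma 3 gives the stated numerical bounds. For $C=1$, we have $\mathbb E\min\{X,1\}=\Pr(X>0)=(T+1)/(2T)$. The ratio in (4) tends to the same value as $q\to0$. ∎

### A.4 Proof of Theorem 3

By (G1), with probability at least $1-1/N$ we have $|\mu_n-h|\le\beta_N\sigma_n$ throughout. On this event, the choice of $\kappa$ gives
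$$R_{s,k}\le\alpha^n_t\le R_{s,k}+2\kappa\sigma_n .$$
The posted price $p_t^n$ therefore has shortfall $\eta_t^n\le2\kappa\sigma_n(p_t^n)$.

Fix $t$. Discarding all observations except those from period $t$ of earlier seasons can only increase the posterior variance. By (G2) and Cauchy–Schwarz, $\sum_n\sigma_n(p_t^n)\le\sqrt{3N\gamma_N}$. Since $\eta_t^n\le p_hC$ always,
$$\mathbb E\sum_{n,t}\eta_t^n\le2\kappa T\sqrt{3N\gamma_N}+Tp_hC=O(\sqrt N\log^2N).\tag{11}$$
The proof of Theorem 1(a) showed that $U\ge\rho V^*$. Lemma 1 now gives the upper bound.

For the lower bound, take the instance of Theorem 1(b) and let $\overline W$ be as in (10). In each state, $D^{\overline W}_{s,k}$ and $\eta_{s,k}$ are continuous, and $D^{\overline W}_{s,k}\le0$ wherever $\eta_{s,k}=0$. By compactness, for each $\delta>0$ there is $M_\delta$ such that
$$D^{\overline W}_{s,k}(p)\le\delta+M_\delta\,\eta_{s,k}(p)$$
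in all states and at all prices.

By (6) and (11), the average revenue per season has limit superior at most $\overline W(C,T)+T\delta$. Let $\delta\to0$ and use $\overline W(C,T)\le(\rho+\varepsilon)V^*$. ∎

## Appendix B. General Acquisition Functions

### B.1 Proof of Theorem 4

Fix a state, and write $\theta=\theta_{s,k}$ and $\Lambda=\max_pH_{s,k}(p,h(p))$. Consider the line
$$y\mapsto\Lambda\big((1-\theta)\omega+\theta y\big).$$
It is nonnegative and nondecreasing on $[0,1]$, and lies above every point $(h(p),ph(p))$. It therefore lies above $g$ and $\bar g$. Evaluating at $y=\omega$ gives $\Lambda\ge F/C$.

Put $L(s,k)=\frac FC\,\mathbb E\min\{s,\mathrm{Bin}(k,\omega)\}$. Then
$$\Delta L(s,k-1)=\tfrac FC\,\theta,\qquad L(s,k)-L(s,k-1)=\tfrac FC\,(1-\theta)\omega .$$
At the posted price,
$$D^L_{s,k}(p)=\big(\Lambda-\tfrac FC\big)\big((1-\theta)\omega+\theta h(p)\big)\ge0 .$$
By (6), the rule earns at least $L(C,T)$. The numerical bound follows from the known inequalities
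$$\frac{\mathbb E\min\{C,\mathrm{Bin}(T,C/T)\}}C\ge1-\frac{C^Ce^{-C}}{C!}\ge\max\Big\{1-\frac1e,\ 1-\frac1{\sqrt{2\pi C}}\Big\};$$
see [9, Corollary 1] and Stirling's formula.

For Remark 4.1, work on the confidence event of Appendix A.4. The clipped bound lies between $h$ and $h+2\beta_N\sigma_n$. Since $H_{s,k}$ is nondecreasing in $y$, the largest score is still at least $F/C$. The calculation above then gives $D^L_{s,k}(p)\ge-2p_h\beta_N\sigma_n(p)$ at the posted price. Sum as in (11). ∎

### B.2 Proof of Theorem 5

We use only one property of pointwise rules, a form of the weak axiom of revealed preference:

$(*)$ *Suppose that in one state the rule posts $p$ under $h$ and $p'$ under $h'$. If $h$ and $h'$ agree at both prices, then $p=p'$.*

First let $C$ exceed a sufficiently large absolute constant $C_0$, and put $\delta=1000/\sqrt C$. All implied constants below are absolute.

**Step 1: three demand curves.** Let $(c_1,\dots,c_4)=(0,9,11,15)$ and $p_j=1-2\delta c_j$. Split the prices into cells $1,\dots,4$:
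$$(p_2,p_1],\qquad(p_3,p_2],\qquad(p_4,p_3],\qquad[\tfrac12,p_4].$$
Curve $h_i$ equals $\frac12+\delta e_{ij}$ on cell $j$. The table gives the offsets $e_{ij}$ and an auxiliary number $w_i$.

| $i$ | $(e_{i1},\dots,e_{i4})$ | $w_i$ | $(w_ie_{ij}-c_j)_{j}$ | Good cells |
|---|---|---|---|---|
| 1 | $(-15,-5,-5,-5)$ | $1$ | $(-15,-14,-16,-20)$ | 2 |
| 2 | $(-55,-5,5,15)$ | $1/5$ | $(-11,-10,-10,-12)$ | 2, 3 |
| 3 | $(-15,-5,5,15)$ | $1/2$ | $(-7.5,-11.5,-8.5,-7.5)$ | 1, 4 |

The good cells maximize $w_ie_{ij}-c_j$. Every other cell is *bad* and falls short by at least one.

In every state, the rule posts in a bad cell for at least one curve. Suppose it did not. If it uses cell 1 under $h_3$, then $(*)$ fails for $h_1$ and $h_3$, which agree on cells 1 and 2. If it uses cell 4 under $h_3$, then $(*)$ fails for $h_2$ and $h_3$, which agree on cells 2, 3 and 4.

**Step 2: marginal values.** For any $w$,
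$$h_i(p_j)\big(p_j-(1-w)\big)=\tfrac w2+\delta(we_{ij}-c_j)+O(\delta^2).\tag{12}$$
Consider the four points $(h_i(p_j),\,p_jh_i(p_j))$. For $i=2,3$, draw the line through the two good points. For $i=1$, draw the horizontal line through the good point.

By (12), this line has slope $1-w_i+O(\delta)$ and lies above the bad points. It is nondecreasing and positive at the origin, so it lies above $g_i$. It meets $g_i$ on both sides of $1/2$, at distance at least $5\delta$. Hence $\bar g_i$ is affine with this slope on $[\frac12-5\delta,\frac12+5\delta]$.

Apply Theorem 4 to the problem with $s$ units and $k$ periods. As prices are at most one,
$$0\le k\,\bar g_i(s/k)-V_i^*(s,k)\le\sqrt C\qquad(1\le s<k\le2C).\tag{13}$$

We also need the classical fact that $V_i^*$ is concave in $s$. Let $\Phi(z)=\max_ph_i(p)(p-z)$ and set $\Delta V_i^*(0,k)=1$. Then
$$\Delta V_i^*(s,k)=z+\Phi(z)-\Phi(z'),\qquad z=\Delta V_i^*(s,k-1),\quad z'=\Delta V_i^*(s-1,k-1).$$
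The right side is nondecreasing in both arguments and equals $z$ when $z=z'$. Induction on $k$ shows that $\Delta V_i^*(s,k)$ is nonincreasing in $s$.

Call a state *central* if $C<k\le2C$ and $|s-k/2|\le\delta C$. Let $m=\lfloor\delta C\rfloor\ge500\sqrt C$. In a central state, concavity gives
$$\frac{V_i^*(s+m,k-1)-V_i^*(s,k-1)}m\le\Delta V_i^*(s,k-1)\le\frac{V_i^*(s,k-1)-V_i^*(s-m,k-1)}m .$$
The ratios $(s\pm m)/(k-1)$ lie in the interval where $\bar g_i$ is affine. By (13),
$$\big|1-\Delta V_i^*(s,k-1)-w_i\big|\le\tfrac1{500}+O(\delta)\le\tfrac1{200}.$$

Within each cell, the highest price gives the largest one-step gain. The offsets in any row differ by at most 70. So (12) shows that in a central state, every price $p$ in a bad cell has
$$D^{V_i^*}_{s,k}(p)\le-\delta\big(1-\tfrac{70}{200}\big)+O(\delta^2)\le-\tfrac\delta2 .\tag{14}$$

**Step 3: the stock does not separate the curves.** Let $n=\lfloor(1100\,\delta)^{-2}\rfloor$. Since $n<C$, no stock-out occurs in the first $n$ periods. Let $\mathbb P_i$ be the law of the first $n$ sale indicators under $h_i$, and let $\mathbb P_0$ be the law of $n$ fair coins.

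Every conditional sale probability is within $55\delta$ of $1/2$. The chain rule gives
$$\mathrm{KL}(\mathbb P_i\,\|\,\mathbb P_0)\le4n(55\delta)^2\le\tfrac1{100}.$$
By Pinsker's inequality, each $\mathbb P_i$ is within $1/10$ of $\mathbb P_0$ in total variation.

For $t\le n$, let $E_{i,t}$ be the event that the state in period $t$ is central and that the rule's choice in that state under $h_i$ is bad. Under $\mathbb P_0$, Chebyshev's inequality shows that the state is central with probability at least $1-n/(4\delta^2C^2)\ge9/10$. Step 1 gives $\sum_i\mathbb P_0(E_{i,t})\ge9/10$. Therefore $\sum_i\mathbb P_i(E_{i,t})\ge6/10$.

All residuals $D^{V_i^*}$ are nonpositive. By (6) and (14), the losses on the three curves sum to at least
$$\tfrac6{10}\cdot n\cdot\tfrac\delta2=\Omega(1/\delta)=\Omega(\sqrt C).$$
One curve accounts for at least a third of this sum.

**Step 4: small inventories.** Let $C\le C_0$. Use the cells $(0.8,1]$, $(0.7,0.8]$ and $[0.5,0.7]$, with demands
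$$h=(0.3,\,0.5,\,0.5),\qquad h'=(0.3,\,0.5,\,0.9).$$
The values $V^*(1,1)$ are $0.4$ and $0.63$. In state $(1,2)$, the largest one-step gains in the three cells are $(0.18,0.20,0.15)$ under $h$ and $(0.111,0.085,0.063)$ under $h'$.

By $(*)$, the rule cannot use both the second cell under $h$ and the first cell under $h'$. On one of the two curves it therefore loses at least $0.02$ in this state. The state is reached with probability at least $10^{-2C}$, so (6) gives a loss of at least $0.02\cdot10^{-2C_0}$. Decreasing $c$ covers all $C\le C_0$.

Finally, $V^*\le C$ gives the multiplicative form of the bound. ∎
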